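# SHARP SIMULTANEOUS EFFICIENCY BOUNDS FOR BOUNDED SCORE FUNCTIONS IN GENERALIZED LINEAR MODELS, WITH APPLICATIONS TO LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Under a bound on self-standardized sensitivity there need not be a score function whose covariance matrix is smallest in the positive definite order. We find exactly how much must be conceded in the worst case. Fix the value of a $p$-dimensional parameter, and suppose that the observations have a nonatomic distribution and an integrable, nondegenerate likelihood score. For every $b\ge p^{1/2}$ there is one score of sensitivity at most $b$ whose variance, for every linear combination of the parameters, is at most $1+(p-1)a^2/b^2$ times that of any competitor of sensitivity $a\le b$. No smaller factor is possible, even within logistic regression. We also find the exact constants for $a>b$ and for subparameters of every dimension. For $p\ge2$, neither the optimal score of Stefanski, Carroll & Ruppert nor any other weighted likelihood score obeying the same bound has a finite worst-case factor. For logistic regression we give a one-step estimator which attains the sharp factor for linear combinations against conditionally unbiased competitors, provided that influence is standardized by an upper bound on its covariance matrix.

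*Some key words:* Bounded influence; Generalized linear models; Logistic regression; Self-standardized sensitivity; Strong efficiency; Weighted likelihood.

## 1. INTRODUCTION

In a generalized linear model the distribution of a response $Y$ depends on a $p$-vector of covariates $X$ through $X^T\theta$. One fit is normally used for many purposes, among them single coefficients, contrasts and fitted values. In this paper we ask how efficient a bounded influence estimator can be for all of these at once.

The ideal is a strongly efficient score, one whose asymptotic covariance matrix is smallest in the positive definite order among all scores of self-standardized sensitivity at most $b$. Building on Hampel (1978), Krasker (1980) and Krasker & Welsch (1982), Stefanski, Carroll & Ruppert (1985) constructed a score $\psi_{BI}$ with covariance matrix $V_{BI}$. Their main theorem says that, if its defining equations are solvable, it minimizes $\operatorname{tr}(V_\psi V_{BI}^{-1})$ among scores whose influence curves are bounded by $b$ in the metric $V_{BI}^{-1}$. They deduced that it is then the only candidate for strong efficiency. Ruppert (1985) showed that a strongly efficient score can fail to exist.

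Later work has concentrated on admissibility or on one criterion at a time. Admissibility is treated by Hampel, Ronchetti, Rousseeuw & Stahel (1986, Ch. 4), and conditionally unbiased scores by Künsch, Stefanski & Carroll (1989). Rieder (1994, §5.5) solves the problem for a given quadratic loss; see also Kohl, Ruckdeschel & Rieder (2010). Müller (1998) minimizes the determinant of the covariance matrix for robust tests in linear models. Markatou (1999) gains efficiency for a chosen subvector by weighting covariates separately. As far as we know, the efficiency that can be guaranteed for all subparameters simultaneously has not been determined.

We determine it for every dimension of the subparameter and every pair of sensitivity bounds, in models with nonatomic observations. The competitor may be designed for the subparameter in question, while our score is chosen once. The resulting inequality needs no solvability hypothesis, and its class of competitors does not depend on the solution. Our score is in general not $\psi_{BI}$, and this change is unavoidable: $\psi_{BI}$ can have efficiency arbitrarily near zero in $p-1$ independent directions.

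Section 2 contains the general results and Section 3 treats logistic regression. All proofs are in the appendix.

## 2. THE GENERAL THEORY

### 2.1 The regression model

Let $Y$ have conditional density $f(y;x^T\theta)$ given $X=x$, and let $\ell=(\partial/\partial\theta)\log f(Y;X^T\theta)$. As in the theorem of Stefanski et al., scores are compared at a fixed $\theta$. Write $P$ for the distribution of $(Y,X)$ at that value and $E$ for expectation. We assume:

(A1) $E|\ell|<\infty$, $E\ell=0$, and $P(\lambda^T\ell=0)<1$ for every $\lambda\ne0$;

(A2) $P$ has no atoms.

Condition (A2) holds if the response or one covariate has a continuous distribution. Throughout, $|\cdot|$ is the Euclidean norm, $e_j$ is the $j$th coordinate vector, suprema over $(y,x)$ are essential suprema, and matrix inequalities refer to the positive semidefinite order.

### 2.2 Scores, competitors and their influence curves

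A *score* is a square integrable $p$-vector $\psi(y,x)$ such that $E\psi=0$ and $D_\psi=E(\psi\ell^T)$ exists and is nonsingular. Put $W_\psi=E(\psi\psi^T)$. Its influence curve, asymptotic covariance matrix and self-standardized sensitivity are
$$
IC_\psi=D_\psi^{-1}\psi,\qquad V_\psi=D_\psi^{-1}W_\psi (D_\psi^{-1})^T,\qquad s(\psi)=\sup(\psi^TW_\psi^{-1}\psi)^{1/2}.
$$
None of these changes when $\psi$ is multiplied by a nonsingular matrix. Since $E(\psi^TW_\psi^{-1}\psi)=p$, we always have $s(\psi)\ge p^{1/2}$. The score of Stefanski et al. is
$$
\psi_{BI}=(\ell-C)\min{}^{1/2}\big[1,\ b^2/\{(\ell-C)^TB^{-1}(\ell-C)\}\big],
$$
where $C$ and $B>0$ are required to solve
$$
E\psi_{BI}=0,\qquad E(\psi_{BI}\psi_{BI}^T)=B. \tag{2.1}
$$

Let $L$ be a $k\times p$ matrix of rank $k$. A *competitor for* $L\theta$ is a bounded influence curve for that subparameter, that is, a bounded $k$-vector $\eta(y,x)$ with $E\eta=0$ and $E(\eta\ell^T)=L$. Its covariance matrix, which is nonsingular, and its sensitivity are
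$$
V_\eta=E(\eta\eta^T),\qquad s(\eta)=\sup(\eta^TV_\eta^{-1}\eta)^{1/2}\ge k^{1/2}.
$$
Every bounded score $\phi$ gives a competitor $\eta=L\,IC_\phi$, with $V_\eta=LV_\phi L^T$ and $s(\eta)\le s(\phi)$.

### 2.3 A simultaneous bound and its sharpness

For $1\le k\le p$ define the nondecreasing function
$$
K_k(\rho)=\begin{cases}k+(p-k)\rho^2&(0\le\rho\le1),\\ p\rho^2&(\rho\ge1).\end{cases}
$$

**THEOREM 1.** *Assume* (A1) *and* (A2), *and let $b\ge p^{1/2}$. There is a score $\psi_*$ with $s(\psi_*)\le b$ whose covariance matrix $V_*$ satisfies*
$$
\operatorname{tr}(LV_*L^TV_\eta^{-1})\le K_k\{s(\eta)/b\} \tag{2.2}
$$
*for every $k$, every $k\times p$ matrix $L$ of rank $k$, and every competitor $\eta$ for $L\theta$.*

**COROLLARY 1.1.** *Under the same assumptions:*

(i) *If $\phi$ is a score with $s(\phi)\le a\le b$, then*
$$
V_*\le\{1+(p-1)a^2/b^2\}\,V_\phi .
$$

(ii) *If $b=ap^{1/2}$, then $\lambda^TV_*\lambda\le(2-1/p)V_\eta$ for every $\lambda\ne 0$ and every competitor $\eta$ for $\lambda^T\theta$ with $s(\eta)\le a$.*

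(iii) *If $\phi$ is a score with $s(\phi)\le b$, then $\operatorname{tr}(V_*V_\phi^{-1})\le p\le\operatorname{tr}(V_\phi V_*^{-1})$.*

The next theorem shows that no other choice of score improves the constant, even if $k$ and the competitor's sensitivity bound are announced in advance.

**THEOREM 2.** *Let $1\le k\le p$, $b\ge p^{1/2}$, $a\ge k^{1/2}$ and $\delta>0$. There is a logistic regression model, with $\theta=0$ and bounded covariates having a Lebesgue density, with the following property. For every score $\psi$ with $s(\psi)\le b$ there are a $k\times p$ matrix $L$ of rank $k$ and a competitor $\eta$ for $L\theta$ such that $s(\eta)\le a$, $E(\eta\mid X)=0$ and*
$$
\operatorname{tr}(LV_\psi L^TV_\eta^{-1})>K_k(a/b)-\delta .
$$
*If $a\ge p^{1/2}$, one can take $\eta=L\,IC_\phi$ for a score $\phi$ with $s(\phi)\le a$.*

*Remarks* 1. The factors in parts (i) and (ii) of the corollary are therefore best possible. At equal sensitivities the worst-case distance from strong efficiency is exactly a factor $p$. For $p\ge2$, no finite enlargement of $b$ brings the factor down to one.

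2. The least possible sensitivity is $1$ for a scalar and $p^{1/2}$ for the whole vector. Part (ii) thus compares procedures tuned to the same multiple of their respective minima. On this scale one score is more than 50% efficient for every linear combination, whatever the dimension and however heavy the tails permitted by (A1).

3. Part (iii) says that $\psi_*$ minimizes $\operatorname{tr}(V_\phi V_*^{-1})$. This is the conclusion of Stefanski et al., but under the original constraint $s(\phi)\le b$.

4. We obtain $\psi_*$ by maximizing a determinant. That such a maximizer is within a factor $p$ in every direction is an idea due to John (1948), familiar in design from Kiefer & Wolfowitz (1960). The dependence on $k$ and $a/b$ needs a further argument. When a competitor is mixed into $\psi_*$, making room for its variance costs something in only $k$ directions, and the remaining directions pay only for its supremum.

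5. Suppose there is a finite dimensional nuisance parameter, such as a scale, with integrable likelihood score, and that scores and competitors must be uncorrelated with that score. Theorem 1 then holds with the same constants, provided that one bounded score of this kind exists.

### 2.4 Weighted likelihood scores

Call a score *weighted* if it is almost surely of the form $\omega(y,x)x$, with $\omega$ real valued and otherwise arbitrary. Since $\ell$ is a scalar multiple of $X$, this covers every way of assigning weights to the terms of the likelihood equations.

**THEOREM 3.** *Consider normal linear regression with known variance, or logistic regression at $\theta=0$. Let $p\ge2$, $b>p^{1/2}$ and $0<q<b^{-2}$. Let $G$ be any distribution on $R^p$ with a Lebesgue density and finite second moments. For $N\ge4$, let $X$ be drawn from $G$ with probability $1-q$, and otherwise equal $Ne_1+N^{1/2}U$, where $U$ is uniform on $[-1,1]^p$.*

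(i) *Equations* (2.1) *have a solution, and for every solution $\psi_{BI}$ is a weighted score.*

(ii) *There is a constant $c>0$, independent of $N$, such that every weighted score $\psi$ with $s(\psi)\le b$ satisfies*
$$
\lambda^TV_\psi\lambda\ge cN\,\lambda^TV_*\lambda
$$
*for all $\lambda$ in some subspace of dimension $p-1$. The same holds with $V_*$ replaced by $V_\phi$, for a score $\phi$ having the least possible sensitivity $p^{1/2}$.*

Thus, against all scores with the same bound, $\psi_*$ never loses more than a factor $p$, whereas the loss of $\psi_{BI}$ has no upper limit. An arbitrarily small fraction of remote covariates is enough to cause this, and no other choice of weights obeying the bound repairs it.

## 3. APPLICATION TO LOGISTIC REGRESSION

### 3.1 The logistic model

Let $Y$ be binary with $P(Y=1\mid X=x)=F=1/\{1+\exp(-x^T\theta)\}$, so that $\ell=(Y-F)X$. Put
$$
v=F(1-F),\qquad m=\max(F,1-F).
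$$
Following Stefanski et al., let $\mathcal M$ be the class of functions $(y-F)\omega(x)$ with $\omega$ vector valued. These are exactly the functions with conditional mean zero given $X$, so they are unbiased whatever the covariate distribution.

**THEOREM 4.** *Suppose that $E|X|<\infty$ and that the distribution of $X$ is nonatomic and not concentrated on a proper linear subspace. Then $\mathcal M$ contains a score of sensitivity at most $b$ if and only if*
$$
b^2\ge p/E(v/m^2). \tag{3.1}
$$
*In that case one such score satisfies* (2.2) *for all competitors in $\mathcal M$, and satisfies* (2.2) *with $2s(\eta)$ in place of $s(\eta)$ for all other competitors.*

*Remarks* 1. The competitors in Theorem 2 belong to $\mathcal M$, so the constants for that class cannot be reduced.

2. Stefanski et al. report that the strict form of (3.1) is necessary, but not sufficient, for their bounded leverage score to exist.

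### 3.2 A one-step estimator

The scores of Theorems 1 and 4 are not given in closed form. Theorem 3 rules out replacing them by a weighted score if influence must be standardized by the exact covariance matrix. The obstacle disappears if we report an upper bound $\Sigma$ for the covariance matrix and use $\Sigma$ both to standardize influence and to judge efficiency.

For $c>0$ let
$$
\psi_Q=(y-F)\,w\,x,\qquad w=\min{}^{1/2}\{1,\ c^2/(m^2x^TQ^{-1}x)\},
$$
where $Q>0$ solves
$$
Q=E(v\,w\,XX^T). \tag{3.2}
$$
This is a score of Hampel–Krasker type. The bounded leverage score of Stefanski et al. has $w^2$ in place of $w$ in (3.2). The use of the first power is modelled on the change of density of Lewis (1978).

We have $D_{\psi_Q}=Q$, and the covariance matrix $V_Q$ of $\psi_Q$ is at most $Q^{-1}$ because $w^2\le w$. Let $t\in(0,1]$ be the largest eigenvalue of $QV_Q$, and put
$$
\Sigma=tQ^{-1},\qquad b=c/t^{1/2}.
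$$

Given independent copies $(Y_i,X_i)$ of $(Y,X)$ and a root-$n$ consistent estimator $\tilde\theta$, let $\hat Q$ solve (3.2) at $\tilde\theta$ under the empirical distribution of the covariates. As in Bickel (1975), take one step:
$$
\hat\theta=\tilde\theta+\hat Q^{-1}n^{-1}\sum_{i=1}^n\psi_{\hat Q}(Y_i,X_i,\tilde\theta).
$$

**THEOREM 5.** *Suppose that $E|X|^2<\infty$ and that $X$ is not concentrated on a proper linear subspace; atoms are allowed. For every $c>0$:*

(i) *Equation* (3.2) *has exactly one solution $Q>0$.*

(ii) *We have $V_Q\le\Sigma$ and $\sup IC_{\psi_Q}^T\Sigma^{-1}IC_{\psi_Q}\le b^2$. For every $\lambda\ne0$ and every competitor $\eta\in\mathcal M$ for $\lambda^T\theta$,*
$$
\lambda^T\Sigma\lambda\le K_1\{s(\eta)/b\}\,V_\eta .
$$

(iii) *The estimator $\hat\theta$ is asymptotically linear with influence curve $IC_{\psi_Q}$.*

*Remarks* 1. The proof obtains $Q$ by minimizing a strictly convex function of $Q^{-1/2}$.

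2. To fix the bound in advance, one can report $Q^{-1}$ in place of $\Sigma$. The standardized influence is then at most $c$, and $\lambda^TQ^{-1}\lambda\le\{1+p\,s(\eta)^2/c^2\}V_\eta$ for $\eta\in\mathcal M$, by (A.3) below.

### 3.3 Example

Take $p=4$, $b=4$, $\theta=0$ and $X=2Z$, and let $N\ge10$. With probability $7/8$, $Z$ is uniform on the sphere of radius 2. Otherwise $Z=(NS^T,\pm N^{1/2})^T$, where $S$ is uniform on the unit sphere of $R^3$ and the sign is fair and independent of $S$. The Fisher information $V_{ML}^{-1}$ is diagonal, with three entries $(21+N^2)/24$ and a fourth entry $(7+N)/8$. Hence $s(\ell)^2<32$ for all $N$, and the bound $b^2=16$ asks only for a modest gain in robustness.

Equations (2.1) have a solution with $C=0$, weight one on the first component, and weight $u^{1/2}/N$ on the second, where $u\in(0,42)$ solves
$$
\frac{3u}{21+u}+\frac{u}{7N+u}=2 .
$$
The efficiency of this $\psi_{BI}$ for $\theta_4$, relative to maximum likelihood, is $(7+u^{1/2})^2/\{(7+u/N)(7+N)\}$.

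| $N$ | 10 | 100 | 1000 |
|---|---|---|---|
| Efficiency of $\psi_{BI}$ for $\theta_4$ | 0.91 | 0.22 | 0.026 |

The sensitivity bound does not force this loss. Lemma 1 of the appendix, applied to $(V_{ML}/2)^{1/2}\ell$, gives a score with sensitivity at most 4 and covariance matrix $2V_{ML}$.

The score $\psi_Q$ with $c=4$ also avoids it. Its weight is one on the first component, and its weight $w$ on the second solves
$$
\frac{24w^2N^2}{21+wN^2}+\frac{8w^2N}{7+wN}=16 .
$$
The left side is below $32w$, so $w>1/2$. Therefore $V_Q\le Q^{-1}\le2V_{ML}$ for every $N\ge10$.

### 3.4 Conclusions

Optimality for one trace criterion gives no assurance about individual coefficients. Theorems 1 and 2 identify the best assurance that a self-standardized bound allows. The lower bounds use rare or remote covariate values, and we do not claim that $\psi_{BI}$ performs badly for well behaved designs. Remote covariates are, however, a main reason for bounding influence. In logistic regression the protection for linear combinations can be had by changing one exponent in the usual equations and reporting conservative standard errors.

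## APPENDIX

### Proofs of Theorems 1–5 and Corollary 1.1

We use the following theorem of Dvoretzky, Wald & Wolfowitz (1951). On a nonatomic probability space, let $g$ be an integrable random vector and let $\alpha_1,\dots,\alpha_n$ be nonnegative random variables with sum one. Then there is a measurable partition $A_1,\dots,A_n$ with $E(g1_{A_i})=E(g\alpha_i)$ for all $i$.

**LEMMA 1.** *On a nonatomic probability space let $h$ be an integrable vector, and let $r\ge0$ be a bounded random variable with $Er^2\ge d$. Let $\xi$ be a $d$-vector with $|\xi|\le r$ and $E\xi\xi^T\le I$. Then there is a $d$-vector $\xi'$ with*
$$
|\xi'|\le r,\qquad E\xi'\xi'^T=I,\qquad E\xi'h^T=E\xi h^T .
$$

*Proof.* Write $I-E\xi\xi^T=\sum_j\delta_ju_ju_j^T$ with orthonormal $u_j$ and $\delta_j\ge0$. We may suppose that $\sum\delta_j>0$. Then $\Delta=E(r^2-|\xi|^2)\ge\sum\delta_j$.

The equation $|\xi+tu_j|=r$ has roots $t_j^+\ge0$ and $-t_j^-\le0$, with $t_j^+t_j^-=r^2-|\xi|^2$. Consider a random step equal to $t_j^+u_j$ or $-t_j^-u_j$, with probabilities proportional to $t_j^-$ and $t_j^+$ respectively; if both vanish, the step is zero. It has conditional mean zero and conditional covariance $(r^2-|\xi|^2)u_ju_j^T$.

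Add the $j$th step to $\xi$ with probability $\delta_j/\Delta$, and add nothing with the remaining probability. The result has norm at most $r$, second moment matrix $I$, and the same cross moment with $h$ as $\xi$. It is a randomized choice among $2d+1$ bounded measurable vectors $\xi_i$. Apply the quoted theorem, with $g$ listing the entries of all the $\xi_i\xi_i^T$ and $\xi_ih^T$, and set $\xi'=\sum\xi_i1_{A_i}$. //

Let $\mathcal N$ be any set of integrable functions containing the constant 1. Define
$$
\mathcal R_d(a)=\{\xi\text{ with values in }R^d:\ |\xi|\le a,\ \ E\xi\xi^T\le I,\ \ E(\xi u)=0\text{ for all }u\in\mathcal N\}.
$$
An operator and its adjoint have the same norm, so
$$
E\xi\xi^T\le I\iff|E(h\xi)|^2\le Eh^2\ \text{ for all real }h\in L^2(P). \tag{A.1}
$$

**LEMMA 2.** *Suppose that some member of $\mathcal R_p(b)$ is a score. Then $|\det E(\psi\ell^T)|$ attains a positive maximum on $\mathcal R_p(b)$. Let $\psi$ be a maximizer with $W_\psi=I$. Then, for all $k\le p$, $a>0$ and $\xi\in\mathcal R_k(a)$, the matrix $M=E(\xi\ell^T)$ satisfies*
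$$
\operatorname{tr}(MV_\psi M^T)\le K_k(a/b).
$$

*Proof.* The set $\{|\psi|\le b\}$ is weak-star compact in $L^\infty(P)^p$. By (A.1), the other constraints are weak-star closed. The map $\psi\mapsto E(\psi\ell^T)$ is weak-star continuous because $\ell$ is integrable. Hence the maximum is attained.

Let $D=D_\psi$ and $z=(D^{-1})^T\ell$. Then $E\psi z^T=I$, and $S=E\xi z^T=MD^{-1}$ satisfies $\operatorname{tr}(S^TS)=\operatorname{tr}(MV_\psi M^T)$.

The matrix $T=E\xi\psi^T$ has rank at most $k$, and has operator norm at most one by (A.1). So $T^TT\le\Pi$ for some orthogonal projection $\Pi$ of rank $k$. With $\rho=a/b$ and $\delta>0$, put
$$
H=(\rho^2+\delta)I+\max(1-\rho^2,0)\,\Pi .
$$
Then
$$
H\ge\rho^2I,\qquad H\ge T^TT+\delta I,\qquad \operatorname{tr}H=K_k(\rho)+p\delta .
$$
For small $t>0$ define the $(p+k)$-vector
$$
\zeta=\begin{pmatrix}(I-tH)^{1/2}\psi\\ t^{1/2}\xi\end{pmatrix}.
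$$

We claim that $\zeta\in\mathcal R_{p+k}(b)$. It is orthogonal to $\mathcal N$, and $|\zeta|^2\le(1-t\rho^2)b^2+ta^2=b^2$. To verify (A.1), write $h=u^T\psi+h_0$, where $u=E(h\psi)$. Then $E(h_0\psi)=0$ and $Eh^2=|u|^2+\sigma^2$, with $\sigma^2=Eh_0^2$. Since $|Tu|\le|u|$ and $|E(h_0\xi)|\le\sigma$,
$$
\begin{aligned}
|E(h\zeta)|^2&=|u|^2-t\,u^THu+t\,|Tu+E(h_0\xi)|^2\\
&\le|u|^2+t(-\delta|u|^2+2|u|\sigma+\sigma^2)\\
&\le|u|^2+t(1+1/\delta)\sigma^2 .
\end{aligned}
$$
This is at most $Eh^2$ when $t\le\delta/(1+\delta)$, which proves the claim.

Let $\Gamma=E\zeta z^T$. Then $\Gamma^T\Gamma=I+t(S^TS-H)$, which is positive definite for small $t$. The matrix $(\Gamma^T\Gamma)^{-1/2}\Gamma^T$ has orthonormal rows. Hence $\chi=(\Gamma^T\Gamma)^{-1/2}\Gamma^T\zeta$ belongs to $\mathcal R_p(b)$, and $E\chi\ell^T=(\Gamma^T\Gamma)^{1/2}D$. Maximality of $\psi$ gives
$$
\det\{I+t(S^TS-H)\}\le1
$$
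for all small $t>0$. Differentiating at $t=0$ yields $\operatorname{tr}(S^TS)\le\operatorname{tr}H$. Now let $\delta\to0$. //

*Proof of Theorem 1.* Take $\mathcal N=\{1\}$. The centred version of $\ell/(1+|\ell|)$ is bounded, and by (A1) its cross moment with $\ell$ is $E\{\ell\ell^T/(1+|\ell|)\}>0$. A small multiple of it is therefore a score in $\mathcal R_p(b)$.

Apply Lemma 1, with $r=b$ and $h=(1,\ell^T)^T$, to a maximizer from Lemma 2. This produces a maximizer $\psi_*$ with $W_{\psi_*}=I$, so $s(\psi_*)\le b$. For a competitor $\eta$, the vector $\xi=V_\eta^{-1/2}\eta$ lies in $\mathcal R_k\{s(\eta)\}$, and $E\xi\ell^T=V_\eta^{-1/2}L$. Lemma 2 now gives (2.2).

For Remark 5 of §2.3, add the nuisance scores to both $\mathcal N$ and $h$, and start from the assumed bounded score. //

*Proof of Corollary 1.1.* Parts (i) and (ii) are the case $k=1$ of (2.2), with $\eta=\lambda^TIC_\phi$ in (i). The first inequality in (iii) is the case $L=I$, $\eta=IC_\phi$. The second follows because $\operatorname{tr}(A)\operatorname{tr}(A^{-1})\ge p^2$ for every $p\times p$ matrix $A$ with positive eigenvalues. //

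In the logistic model with nonatomic $X$, Lemma 1 can be applied without leaving $\mathcal M$. The function $(y-F)\omega(x)$ has supremum norm $\sup m|\omega|$, second moment matrix $E(v\omega\omega^T)$, and cross moment $E(v\omega X^T)$ with $\ell$. Use Lemma 1 on the covariate space with $\xi=v^{1/2}\omega$, $r=av^{1/2}/m$ and $h=v^{1/2}X$. This gives the following statement.

(C) *If $a^2E(v/m^2)\ge d$, any member of $\mathcal M\cap\mathcal R_d(a)$ can be replaced by one with second moment matrix $I$ and the same cross moment with $\ell$.*

Here $\mathcal N=\{1\}$. At $\theta=0$ we have $v/m^2=1$, and the condition is $a^2\ge d$.

*Proof of Theorem 2.* Let $q>0$ be small. Put $r=k$ if $a\le b$, and $r=0$ if $a>b$. Let $J$ take the values $0,\dots,p$ with probabilities $\pi_j$, where $\pi_j=q$ for $j>r$. If $r=k$, put $\pi_0=0$ and $\pi_j=\{1-(p-k)q\}/k$ for $1\le j\le k$. If $r=0$, put $\pi_0=1-pq$.

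Let $U$ be uniform on $[-1,1]^p$ and independent of $J$. Set $e_0=0$ and $X=2(e_J+q^2U)$. At $\theta=0$,
$$
\ell=\varepsilon(e_J+q^2U),
$$
where $\varepsilon=2Y-1$ is a fair sign independent of $X$. For small $q$, $J$ is a function of $X$.

Let $s(\psi)\le b$, and normalize so that $W_\psi=I$. Then $V_\psi^{-1}=D_\psi^TD_\psi$. By (A.1) and $|\psi|\le b$,
$$
(V_\psi^{-1})_{jj}=|E\psi\ell_j|^2\le\min\{E\ell_j^2,\ b^2(E|\ell_j|)^2\}.
$$
Since $V_{jj}(V^{-1})_{jj}\ge1$ for positive definite $V$, we obtain
$$
(V_\psi)_{jj}\ge\frac1{\pi_j+q^4}\quad(1\le j\le r),\qquad (V_\psi)_{jj}\ge\frac1{b^2(q+q^2)^2}\quad(j>r). \tag{A.2}
$$

Put $\alpha^2=1-pqa^2$. Let $c_j=\alpha\pi_j^{-1/2}$ for $1\le j\le r$, and $c_j=a$ for $j>r$. For signs $\sigma\in\{-1,1\}^p$ define the $k$-vector
$$
\xi_\sigma=\varepsilon\,\sigma_Jc_J\,e_{\min(J,k)}\quad(J\ge1),\qquad \xi_\sigma=0\quad(J=0).
$$
For $1\le j\le r$ we have $c_j^2\le k\le a^2$, because $\alpha^2\le1-pq$. The matrix $E\xi_\sigma\xi_\sigma^T$ is diagonal, with entries at most $\alpha^2+pqa^2=1$. So $\xi_\sigma\in\mathcal M\cap\mathcal R_k(a)$.

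The $j$th column of $L_\sigma=E\xi_\sigma\ell^T$ is $\sigma_j\pi_jc_je_{\min(j,k)}$, so $L_\sigma$ has rank $k$. By (C) there is a competitor $\eta_\sigma\in\mathcal M$ for $L_\sigma\theta$ with $V_{\eta_\sigma}=I$ and $s(\eta_\sigma)\le a$. Averaging over the signs and using (A.2),
$$
2^{-p}\sum_\sigma\operatorname{tr}(L_\sigma V_\psi L_\sigma^T)=\sum_{j=1}^p\pi_j^2c_j^2(V_\psi)_{jj}\ge\sum_{j=1}^r\frac{\alpha^2\pi_j}{\pi_j+q^4}+\frac{(p-r)a^2}{b^2(1+q)^2}.
$$
The right side does not involve $\psi$ and tends to $K_k(a/b)$ as $q\to0$. Fix $q$ so that it exceeds $K_k(a/b)-\delta$. For each $\psi$, some $\sigma$ then gives the first assertion.

Now let $a\ge p^{1/2}$. Let $\chi\in\mathcal M\cap\mathcal R_p(a)$ be a small positive multiple of $\ell$, and consider $(1-t)(\xi_\sigma^T,0)^T+t\chi$, which lies in the same convex set. The determinant of its cross moment with $\ell$ is a polynomial in $t$ that is nonzero at $t=1$, and hence for all small $t>0$. By (C) we obtain a score $\phi\in\mathcal M$ with that cross moment, $W_\phi=I$ and $s(\phi)\le a$. Let $L_t$ consist of the first $k$ rows of $D_\phi$. Then $L_tIC_\phi$ has covariance matrix $I$, and $L_t\to L_\sigma$ as $t\to0$. The strict inequality therefore persists for small $t$. //

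*Proof of Theorem 3.* In both models $\ell=\varepsilon X$, where $\varepsilon$ is independent of $X$, symmetric, almost surely nonzero, and of finite variance.

(i) Because $X$ has a density, there is a matrix $\Lambda>0$ with $pE\{XX^T/(X^T\Lambda^{-1}X)\}=\Lambda$ (Tyler, 1987). The map
$$
\mathcal T(B)=E[\ell\ell^T\min\{1,b^2/(\ell^TB^{-1}\ell)\}]
$$
is continuous and monotone on $B>0$, and is bounded above by $E\ell\ell^T$. As $\delta\to0$, $\mathcal T(\delta\Lambda)/\delta\to(b^2/p)\Lambda>\Lambda$. For small $\delta$, the iterates of $\mathcal T$ from $\delta\Lambda$ therefore increase to a fixed point. By the symmetry of $\ell$, this fixed point and $C=0$ solve (2.1).

Let $(C,B)$ be any solution. Put $z=B^{-1/2}\ell$ and $\mu=B^{-1/2}C$, and let $\pi$ be the projection onto the ball of radius $b$ about zero. Projection onto a convex set satisfies
$$
|\pi(z)-\pi(z-\mu)|^2\le\mu^T\{\pi(z)-\pi(z-\mu)\}.
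$$
The right side has mean zero, by symmetry and (2.1). So $\psi_{BI}=B^{1/2}\pi(z-\mu)=B^{1/2}\pi(z)$ almost surely, and this is a weighted score.

(ii) All constants below are independent of $N$ and $\psi$. Extend the sample space so that the event $\Omega_1$, that $X$ comes from the remote component, is defined. Put
$$
\phi_0=p^{-1/2}\operatorname{sign}(\varepsilon)\,1_{\Omega_1}(1,U_2,\dots,U_p)^T .
$$
Then $|\phi_0|\le1$, $E\phi_0=0$, and
$$
D_0=E\phi_0\ell^T=qp^{-1/2}E|\varepsilon|\ \operatorname{diag}(N,N^{1/2}/3,\dots,N^{1/2}/3).
$$
The function $E(\phi_0\mid Y,X)$ has the same three properties. Lemma 1 with $r=p^{1/2}$ turns it into a score $\phi$ with $s(\phi)=p^{1/2}$ and $V_\phi=D_0^{-2}$.

Let $\psi=\omega X$ have $s(\psi)\le b$. Put $A=W_\psi^{-1/2}$ and $\bar\psi=\omega AX$, so that $|\bar\psi|\le b$ and $E\bar\psi\bar\psi^T=I$. Let $\gamma$ be the ratio of the smallest to the largest eigenvalue of $A$, and let $u$ and $u'$ be corresponding unit eigenvectors. Then $|u^T\bar\psi|\le b\min(1,\gamma|X|/|u'^TX|)$. Hence
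$$
1=E(u^T\bar\psi)^2\le qb^2+b^2\sup_{|e|=1}\int\min\{1,\gamma^2|x|^2/(e^Tx)^2\}\,dG(x).
$$
The supremum tends to zero with $\gamma$. Indeed, along any convergent sequence of unit vectors with $\gamma\to0$, the integrand tends to zero outside a hyperplane, and hyperplanes are $G$-null. Since $qb^2<1$, we conclude that $\gamma\ge\gamma_0$ for some $\gamma_0>0$ depending only on $G$, $q$ and $b$.

On $\Omega_1$ we have $|X|\ge N/2$. There, the component of $\bar\psi$ orthogonal to $Ae_1$ has norm at most
$$
|\omega|N^{1/2}|AU|\le bN^{1/2}|AU|/|AX|\le2bp^{1/2}\gamma_0^{-1}N^{-1/2}.
$$
Also $|D_0^{-1}X|$ is bounded on $\Omega_1$, while $E(|D_0^{-1}\ell|1_{\Omega_1^c})=O(N^{-1/2})$. It follows that
$$
D_{\bar\psi}D_0^{-1}=E\{\bar\psi(D_0^{-1}\ell)^T\}
$$
is within $O(N^{-1/2})$ of a matrix whose columns are multiples of $Ae_1$. So $p-1$ of its singular values are $O(N^{-1/2})$. The squared singular values are the eigenvalues of $V_\phi V_\psi^{-1}$, which proves the assertion for $V_\phi$. The assertion for $V_*$ follows from $V_*\le pV_\phi$. //

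*Proof of Theorem 4.* If $\psi=(y-F)\omega$ has $W_\psi=I$ and $s(\psi)\le b$, then $p=E(v|\omega|^2)\le b^2E(v/m^2)$.

Conversely, assume (3.1) and let $\mathcal N$ consist of all integrable functions of $X$. Orthogonality to $\mathcal N$ then means membership of $\mathcal M$. A small multiple of $(y-F)x/(1+|x|)$ is a score in $\mathcal R_p(b)$. Lemma 2 and (C) give a maximizer with second moment matrix $I$.

For any competitor $\eta$, put $\xi=V_\eta^{-1/2}\{\eta-E(\eta\mid X)\}$. Then $\xi\in\mathcal M$ and $E\xi\xi^T\le I$. Since $E(\ell\mid X)=0$, also $E\xi\ell^T=V_\eta^{-1/2}L$. Finally $|\xi|\le2s(\eta)$ in general, and $|\xi|\le s(\eta)$ if $\eta\in\mathcal M$. Apply Lemma 2. //

*Proof of Theorem 5.* (i) Let $h(r)=r^2/2$ for $0\le r\le c$, and $h(r)=cr-c^2/2$ for $r>c$. On symmetric matrices $A>0$ define
$$
\Phi(A)=E\{(v/m^2)\,h(m|AX|)\}-\log\det A .
$$
This function is strictly convex. Its first term is nonnegative and at least $cE\{(v/m)|AX|\}-c^2/2$, and the last expectation is a norm of $A$. So $\Phi\to\infty$ as $A$ becomes unbounded or singular, and $\Phi$ has exactly one stationary point.

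Let $S=E(vwXX^T)$ with $w=\min\{1,c/(m|AX|)\}$. Stationarity means $AS+SA=2A^{-1}$. The linear map $S\mapsto AS+SA$ is injective for $A>0$, so this is equivalent to $S=A^{-2}$. That is (3.2) with $Q=A^{-2}$.

(ii) The first two inequalities follow from the definition of $t$ and from $m^2w^2x^TQ^{-1}x\le c^2$.

Write $\eta=(y-F)g(x)$. Then $\lambda=E(vgX)$, $V_\eta=E(vg^2)$ and $g^2\le s(\eta)^2V_\eta/m^2$. With $u=Q^{-1}\lambda$, the Cauchy–Schwarz inequality and (3.2) give
$$
\lambda^TQ^{-1}\lambda=E(vg\,u^TX)\le\{E(vg^2/w)\}^{1/2}(\lambda^TQ^{-1}\lambda)^{1/2}.
$$
Where $w<1$ we have $m^{-2}=w^2X^TQ^{-1}X/c^2$. Therefore
$$
\begin{aligned}
\lambda^TQ^{-1}\lambda&\le V_\eta+E\{vg^2(1/w-1)\}\\
&\le V_\eta\big[1+s(\eta)^2c^{-2}E\{v(w-w^2)X^TQ^{-1}X\}\big]\\
&=V_\eta\big[1+s(\eta)^2c^{-2}\{p-\operatorname{tr}(QV_Q)\}\big].
\end{aligned}\tag{A.3}
$$
Multiply by $t$, and use $\operatorname{tr}(QV_Q)\ge t$ and $b^2=c^2/t$. With $\rho=s(\eta)/b$ we obtain
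$$
\lambda^T\Sigma\lambda\le\{t+(p-t)\rho^2\}V_\eta\le K_1(\rho)V_\eta .
$$

(iii) With probability tending to one the $X_i$ span $R^p$, and then $\hat Q$ exists by (i). The integrand in $\Phi$ is continuous in the regression parameter and bounded by $|AX|^2$. By the uniform law of large numbers, the empirical version of $\Phi(A)$ at $\tilde\theta$ converges in probability to $\Phi(A)$ for each $A$. For convex criteria whose limit has a unique interior minimizer, pointwise convergence in probability implies convergence of the minimizers (Newey & McFadden, 1994, Theorem 2.7). Thus $\hat Q\to Q$ in probability.

For $(\beta,Q')$ near $(\theta,Q)$, the quantity $w|x|$ is uniformly bounded, while $F$ and $\log w$ are Lipschitz in $(\beta,Q')$ with constant $O(1+|x|)$. So $\psi_{Q'}(y,x,\beta)$ is Lipschitz in $(\beta,Q')$ with a square integrable constant. Such a family is Donsker, and consistent estimates may be substituted in its empirical process with error $o_p(1)$ (van der Vaart, 1998, Example 19.7 and Lemma 19.24). By the mean value theorem and dominated convergence,
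$$
E\psi_{Q'}(Y,X,\beta)=-\{Q+o(1)\}(\beta-\theta)\qquad\text{as }(\beta,Q')\to(\theta,Q).
$$
Hence
$$
n^{-1}\sum\psi_{\hat Q}(Y_i,X_i,\tilde\theta)=n^{-1}\sum\psi_Q(Y_i,X_i,\theta)-Q(\tilde\theta-\theta)+o_p(n^{-1/2}).
$$
Substitution in the definition of $\hat\theta$ gives $\hat\theta-\theta=n^{-1}\sum Q^{-1}\psi_Q(Y_i,X_i,\theta)+o_p(n^{-1/2})$. //

## References

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Am. Statist. Assoc.* 70, 428–34.

Dvoretzky, A., Wald, A. & Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 59–74.

Hampel, F. R. (1978). Optimally bounding the gross-error-sensitivity and the influence of position in factor space. *Proceedings of the ASA Statistical Computing Section*, 59–64.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. & Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. New York: Wiley.

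John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204. New York: Interscience.

Kiefer, J. & Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–6.

Kohl, M., Ruckdeschel, P. & Rieder, H. (2010). Infinitesimally robust estimation in general smoothly parametrized models. *Statist. Meth. Appl.* 19, 333–54.

Krasker, W. S. (1980). Estimation in linear regression models with disparate data points. *Econometrica* 48, 1333–46.

Krasker, W. S. & Welsch, R. E. (1982). Efficient bounded-influence regression estimation. *J. Am. Statist. Assoc.* 77, 595–604.

Künsch, H. R., Stefanski, L. A. & Carroll, R. J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *J. Am. Statist. Assoc.* 84, 460–6.

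Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 207–12.

Markatou, M. (1999). Weighting games in robust linear regression. *J. Mult. Anal.* 70, 118–35.

Müller, C. (1998). Optimum robust testing in linear models. *Ann. Statist.* 26, 1126–46.

Newey, W. K. & McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* 4, pp. 2111–245. Amsterdam: North-Holland.

Rieder, H. (1994). *Robust Asymptotic Statistics*. New York: Springer.

Ruppert, D. (1985). On the bounded-influence regression estimator of Krasker and Welsch. *J. Am. Statist. Assoc.* 80, 205–8.

Stefanski, L. A., Carroll, R. J. & Ruppert, D. (1985). Optimally bounded score functions for generalized linear models with applications to logistic regression. Report AFOSR-TR-85-0866. Published in *Biometrika* (1986) 73, 413–24.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–51.

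van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
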